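# A Sharp Threshold for Crowd Influence Maximization in Blockmodels and in Hypergraphs with Independent Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Social Influence Maximization Problem in Hypergraph (SIMPH), a crowd of active users can influence a person in addition to the influence of its members. The objective is not submodular, and the known guarantees are data-dependent or deteriorate as the network grows. We ask how strong crowds can be before the problem becomes inapproximable. The crowd ratio $\kappa$ is the largest ratio between the influence that one user has on another through crowds and the influence that it has personally. For two classes of networks we show that the threshold is exactly $\kappa=1$. The first class is blockmodels, with any number and sizes of communities, in which each crowd lies inside a community. There the greedy algorithm has ratio $1-e^{-2/(2+\kappa)}-\epsilon$ for $\kappa\le1$, while for every $\kappa>1$ approximation within $n^{1-\epsilon}$ is NP-hard. The second class is hypergraphs in which no two members of a crowd have a common ancestor. There greedy has ratio $1-e^{-(1-\kappa)}-\epsilon$ for $\kappa<1$, and ratio $\Omega(1/\log k)$ with $k$ seeds for $\kappa=1$. For every $\kappa>1$ a polynomial factor is unavoidable unless NP $\subseteq$ BPP. The guarantees for the second class also hold for cascades with a deadline on networks of large girth. None of the guarantees depends on the number of hyperedges, their sizes or the length of the cascade. Unrestricted hypergraphs with $\kappa\le1$ remain open.

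**Index Terms**—Social influence maximization, independent cascade, crowd influence, hypergraph, approximability threshold, submodularity ratio

## 1 Introduction

Influence maximization asks for $k$ seed users who start the largest expected cascade. Zhu et al. [1] added crowd influence to this problem. In their model, a hyperedge $(H,v)$ gets one chance to activate $v$ once all users in $H$ are active. They proved that the objective is neither submodular nor supermodular, and they gave an algorithm with a data-dependent guarantee. They named approximability as a main challenge and asked for efficient methods for such nonsubmodular problems.

A small example shows the difficulty. Suppose that each of two friends activates $v$ with probability $p$, and that together they get a further chance $q$. This rule is submodular only if $q\le p^2/(1-p)^2$. For $p=0.01$, the submodular theory thus allows a crowd about one hundredth as strong as a single friend. Moreover, there are natural families of rules in which any violation of submodularity causes polynomial inapproximability [5]. One might expect that nothing can be guaranteed for stronger crowds.

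We show, for two classes of networks, that the boundary lies at $q=p$. At that point two friends together are almost three times as effective as one. The general condition is that the crowds through which $u$ acts on $v$ have total probability at most that of the edge from $u$ to $v$.

The intuition is that influence is lost whenever two cascades reach the same user. Suppose that two friends are reached independently with small intensities $x$ and $y$. The crowd gains about $qxy$, while repeated arrivals waste about $p(x^2+y^2)/2$. The loss covers the gain for all $x$ and $y$ exactly when $q\le p$.

The work lies in making this cancellation exact over a whole cascade, where activations are correlated and a constant error per step would grow exponentially. We do so in two opposite situations: when the members of a crowd share all of their influencers, and when they share none.

### 1.1 Related Works

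Kempe et al. [2] gave a $(1-1/e-\epsilon)$-approximation for the ordinary independent cascade (IC) model. They also showed that general threshold models are NP-hard to approximate within $n^{1-\epsilon}$. Mossel and Roch [3] proved that submodular local rules give a submodular objective, and Chen [4] recently proved the analogue for higher-order differences. Our local rules need not even be subadditive, so these theorems do not apply.

Schoenebeck and Tao [5] proved polynomial inapproximability for every fixed 2-quasi-submodular rule, in which the second active neighbor counts for more than the first. Li et al. [6] proved a similar result for almost submodular rules, and gave a guarantee that decays exponentially in the number of nonsubmodular nodes. Our reductions borrow from these two papers the idea of amplifying a small local synergy through many layers. What is new is the exact strength at which amplification becomes possible.

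For hyperedges of unrestricted strength, strong inapproximability is known [8], [9]. Zheng et al. [9] give ratios in terms of the supermodular degree, which can grow with the network. The guarantee in [1] comes from the sandwich framework of Lu et al. [7] and depends on the gap between the objective and its submodular bounds.

Community structure alone does not remove hardness, since nonsubmodular influence maximization is inapproximable on hierarchical blockmodels [5]. Exact algorithms are known for a one-way hierarchical model [5], and for bootstrap percolation with a fixed number of large communities and a fixed budget [10]. Iacopini et al. [11] found that the mean-field equation of simplicial contagion becomes bistable when a rescaled group infectivity exceeds one. Our threshold is a computational counterpart of that observation for finite stochastic cascades. Our last step uses the submodularity ratio of Das and Kempe [12].

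### 1.2 Contributions

Our results are as follows.

1) For every $\kappa>1$, SIMPH is NP-hard to approximate within $n^{1-\epsilon}$ on blockmodels with crowds inside communities. On hypergraphs with independent crowds it is hard to approximate within a polynomial factor, unless NP $\subseteq$ BPP.
2) On blockmodels with crowds inside communities and $\kappa\le1$, the submodularity ratio is at least $2/(2+\kappa)$. The communities may influence each other in any pattern, including cycles.
3) On hypergraphs with independent crowds and $\kappa\le1$, the submodularity ratio is at least $\max\{1-\kappa,\,1/(1+\ln k)\}$. The proof shows that the probability that two cascades both miss a node is a positive semidefinite kernel. The same bound holds for $T$-round cascades when paths of length at most $T$ are unique.
4) Consequently, on these classes the greedy strategy of [1] has a constant or logarithmic worst-case ratio at every crowd ratio at which polynomial inapproximability does not set in.

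Section 2 formulates the problem. Section 3 proves the hardness results, and Section 4 bounds the submodularity ratio. Section 5 analyzes the algorithm, and Section 6 concludes. Table 1 lists the main symbols.

**TABLE 1. Frequently Used Notation**

| Notation | Description |
|---|---|
| $G=(V,E,P)$ | a directed hypergraph with $n$ nodes |
| $e=(H,v)$ | an edge with head set $H$ and tail $v$ |
| $P_e$, $w_e$ | the probability of $e$ and its rate $-\ln(1-P_e)$ |
| $\kappa$ | the crowd ratio |
| $k$ | the number of seeds |
| $p_t(S)$ | the probability that seed set $S$ activates node $t$ |
| $\sigma(S)$ | the expected number of active nodes |

## 2 Problem Formulation

### 2.1 Independent Cascade Model

An edge $(H,v)$ is *personal* if $H=\{u\}$, and we then write it as $(u,v)$. If $|H|\ge2$, it is a *crowd edge* and $H$ is a *crowd*. Each edge $e$ is *live* independently with probability $P_e$. Missing edges have probability zero.

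The seeds $S$ are active in round 0. In each later round, a node $v$ becomes active if some live edge $(H,v)$ has all of $H$ active. Let $\mathrm{cl}(S)$ be the final active set, and put

$$p_t(S)=\Pr[t\in\mathrm{cl}(S)],\qquad \sigma(S)=\sum_{t\in V}p_t(S).$$

SIMPH is the problem of maximizing $\sigma(S)$ subject to $|S|\le k$.

There is an equivalent threshold description. The *exposure* of $v$ to a set $A$ is $\sum_{H\subseteq A}w_{(H,v)}$. Give each node an independent exponential threshold of mean one, and activate it when its exposure reaches its threshold. In both descriptions the nodes act independently, and $v$ resists the active set $A$ with probability $\exp(-\sum_{H\subseteq A}w_{(H,v)})$. Hence every increasing sequence of active sets has the same probability in both.

The event $\mathrm{cl}(S)=A$ depends only on edges with $H\subseteq A$. Given this event, additional seeds spread according to the IC model in the *residual network* $G/A$. Its node set is $V\setminus A$. Each edge $(H,v)$ with $v\notin A$ and $H\not\subseteq A$ becomes $(H\setminus A,v)$, and parallel edges are merged by adding their rates.

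### 2.2 Crowd Ratio and Network Classes

**Definition 2.1.** *The crowd ratio of $G$ is the least $\kappa\ge0$ such that, for all $u,v\in V$,*

$$\sum_{H\ni u,\ |H|\ge2}P_{(H,v)}\le\kappa P_{(u,v)}. \tag{1}$$

**Definition 2.2.** *$G$ is a blockmodel if $V$ is partitioned into communities $C_1,C_2,\ldots$ and there are numbers $P^{(\ell)}_{gf}$ with the following property. Every $\ell$-subset of $C_g$ has an edge of probability $P^{(\ell)}_{gf}$ to every node of $C_f$, and there are no other edges.*

Throughout this paper, then, the crowds of a blockmodel lie inside communities. Edges with $v\in H$ have no effect, but we keep them and count them in (1). Every ordinary IC network is a blockmodel with communities of size one. Stochastic blockmodels whose edges are drawn after the seeds are chosen are also covered, because the probability that an edge exists can be absorbed into $P_e$.

The *support graph* has an arc $u\to v$ whenever $u\in H$ for some edge $(H,v)$ of positive probability. Let $\mathrm{Reach}(u)$ be the set of nodes reachable from $u$ in this graph, including $u$.

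**Definition 2.3.** *$G$ has independent crowds if no set $\mathrm{Reach}(u)$ contains two members of the same crowd.*

This class also contains every ordinary IC network. Crowds may overlap, and one crowd may feed another to any depth.

## 3 Hardness Results

In this section we fix $\kappa>1$. By decreasing it, we may assume that it is rational and at most 2. All constants may depend on $\kappa$.

We use the following theorem of Feige [13]. Given a family of sets covering $m$ elements and an integer $k$, it is NP-hard to distinguish a *yes instance*, in which $k$ sets cover all elements, from a *no instance*, in which any $k$ sets cover at most $0.64m$ elements.

Let $s$ be the number of sets plus the number of elements, and assume that $s$ is large. The *coverage network* has a node for each set and each element, with an edge of probability one from each set to each of its elements. A seed on an element can be traded for a set containing it. So in a no instance, $k$ seeds activate at most $0.64m$ element nodes.

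### 3.1 Amplification

Put $\varphi(x)=2x+\kappa x^2$.

**Lemma 3.1.** *There are rationals $b,\lambda\in(0,1)$ and $0<\alpha_-<\alpha<\alpha_+$ such that, with $a=0.95b$ and $\psi_\pm(x)=1-e^{-\alpha_\pm\varphi(x)}$,*

$$\psi_-(b)>b,\qquad \psi_+(x)\le\lambda x\quad\text{for }0\le x\le a.$$

*Proof.* The function

$$\rho(x)=\frac{-\ln(1-x)}{\varphi(x)}=\frac12-\frac{\kappa-1}{4}x+O(x^2)$$

is analytic near zero. It is therefore strictly decreasing on $[0,b]$ for some small rational $b$. Choose $\rho(b)<\alpha_-<\alpha<\alpha_+<\rho(a)$. Then $\psi_-(b)>b$, and $\psi_+(x)/x<1$ on $(0,a]$. This quotient tends to $2\alpha_+<1$ as $x\to0$, so compactness gives $\lambda$. □

To *connect $d$ pairs to $v$* means the following. Each member of each pair gets a personal edge to $v$ of probability $\alpha/d$, and each pair gets a crowd edge to $v$ of probability $\kappa\alpha/d$. For disjoint pairs this satisfies (1).

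### 3.2 Blockmodels

**Theorem 3.1.** *For every $\kappa>1$ and $\epsilon>0$, SIMPH is NP-hard to approximate within $n^{1-\epsilon}$ on blockmodels of crowd ratio at most $\kappa$. This holds even for acyclic networks with crowds of size two.*

*Proof.* Add layers $0,\ldots,L$ to the coverage network, where $L=\lceil C\ln s\rceil$ for a constant $C$. Layer $\ell$ consists of $d_\ell=\lceil d_0\lambda^{-\ell}\rceil$ disjoint pairs, where $d_0=ms^2$. Each element owns $s^2$ pairs of layer 0 and has an edge of probability $b$ to each of their members. For $\ell<L$, connect the pairs of layer $\ell$ to every node of layer $\ell+1$.

The pairs and the single nodes of the coverage network are the communities of a blockmodel. Its size is $n=\Theta(d_L)$, which is polynomial in $s$.

For a pair with activity indicators $X,X'$, consider $X+X'+\kappa XX'$, and let $Y_\ell$ be the average of this quantity over layer $\ell$. Given the layers up to $\ell$, the nonseed nodes of layer $\ell+1$ are active independently, with probability

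$$x_{\ell+1}=1-\exp\big(-(1+O(1/d_0))\,\alpha Y_\ell\big).$$

A pair of such nodes contributes $\varphi(x_{\ell+1})$ in expectation. Choose a constant $\eta>0$ with $\alpha(1+\eta)^2\le\alpha_+$ and $\alpha(1-\eta)^2\ge\alpha_-$.

In a yes instance, seed a cover. Layer 0 then has activation probability $x_0=b$. If $x_\ell\ge b$, the Chernoff bound gives $Y_\ell\ge(1-\eta)\varphi(b)$, except with probability $e^{-\Omega(d_0)}$. In that case $x_{\ell+1}\ge\psi_-(b)>b$. A union bound over the layers gives $\sigma=\Omega(d_L)=\Omega(n)$.

Now take any $k$ seeds that activate at most $0.64m$ element nodes. We claim that

$$Y_\ell\le(1+\eta)\varphi(a\lambda^\ell)\quad\text{for all }\ell, \tag{2}$$

except with probability $(L+1)e^{-\Omega(d_0)}$.

Suppose that (2) holds for the earlier layers, and condition on those layers. Then $d_\ell Y_\ell$ is a sum of independent variables in $[0,4]$, with mean at most $d_\ell\varphi(a\lambda^\ell)+4k$. For $\ell=0$ this follows from $0.64\varphi(b)\le\varphi(a)$. For $\ell>0$ it follows from $x_\ell\le\psi_+(a\lambda^{\ell-1})\le a\lambda^\ell$. Since $d_\ell\varphi(a\lambda^\ell)\ge2ad_0$ and $k=o(d_0)$, the Chernoff bound proves the claim.

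Under (2), layer $\ell$ has at most $d_\ell Y_\ell=O(d_0)$ active nodes. Hence $\sigma=O(s^3\ln s)$, which is below $n^{\epsilon/2}$ when $C$ is large.

So an $n^{1-\epsilon}$-approximate seed set activates more than $0.64m$ element nodes exactly when the instance is a yes instance. This can be checked in polynomial time. □

### 3.3 Independent Crowds

**Theorem 3.2.** *For every $\kappa>1$ there is $\tau>0$ such that, unless NP $\subseteq$ BPP, SIMPH has no randomized polynomial-time $n^\tau$-approximation on hypergraphs with independent crowds and crowd ratio at most $\kappa$. This holds even if crowds have size two and there is at most one directed path from any node to any other.*

*Proof.* Connect $d$ pairs to a node, and let their members be active independently with probability $x$. The node is then activated with probability

$$\psi_d(x)=1-\exp\big(-(1+O(1/d))\,\alpha\varphi(x)\big),$$

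uniformly in $x$. Fix a constant $d$ for which $\psi_-\le\psi_d\le\psi_+$. Put

$$L=\lceil\ln s\rceil,\quad \eta=\lambda^L,\quad \Lambda=(2d)^L,\quad c=\Lambda^2,\quad M=\lceil cs/\eta^2\rceil,\quad Q=\lceil\Lambda/\eta\rceil.$$

Take $c$ disjoint copies of the coverage network, and allow $ck$ seeds. Add $M$ complete $2d$-ary trees of depth $L$. The children of each internal node are grouped into $d$ pairs and connected to it. Each root has edges of probability one to $Q$ new nodes of its own.

Each leaf receives an edge of probability $b$ from one element node. For each tree independently, choose these element nodes uniformly at random, subject to their lying in distinct copies. The resulting network has unique paths and independent crowds.

In a yes instance we can activate all element nodes. Every root is then active with probability at least $b$, so the optimum is at least $bMQ$.

Consider a no instance. A copy that contains $yk$ seeds has at most a fraction

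$$\min\{1,\ 0.64\max\{1,y\}\}\le0.64+0.24y$$

of its element nodes active. For $y>1$, this follows by considering a random $k$-subset of these seeds. Hence at most a fraction $0.88$ of all element nodes is active.

Fix such a set of active element nodes, and ignore seeds in the trees for now. If the leaves of a tree chose their element nodes independently, the root would be active with probability at most $\lambda^L=\eta$, by Lemma 3.1. Independent choices lie in distinct copies with probability at least $1/2$. So the activation probability of each root has mean at most $2\eta$ over the construction.

By Hoeffding's inequality, the average of these probabilities over the $M$ trees exceeds $3\eta$ with probability at most $e^{-2cs}$. There are at most $2^{cs}$ sets of element nodes. Thus, with probability $1-o(1)$, the average is at most $3\eta$ for all the relevant sets.

At most $ck\le\eta M$ trees, taken together with their $Q$ extra nodes, contain a seed. Every seed set therefore satisfies

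$$\sigma\le cs+2\Lambda M+4\eta MQ\le7\eta MQ.$$

The gap $b/(7\eta)$ is a positive power of $s$, and $n$ is polynomial in $s$. Since $\sigma$ can be estimated by simulation, the theorem follows. □

## 4 Bounds on the Submodularity Ratio

We write $S+i$ for $S\cup\{i\}$. Following [12], a monotone set function $F$ has *submodularity ratio at least $\gamma$* if

$$\gamma\,\big(F(S\cup O)-F(S)\big)\le\sum_{i\in O}\big(F(S+i)-F(S)\big) \tag{3}$$

for all $S$ and all $O$ with $|O|\le k$.

Throughout this section $\kappa\le1$. Multiplying all probabilities by a common factor preserves the crowd ratio and the network classes. By continuity we may therefore assume that every $P_e<1$. Then (1) gives

$$\sum_{H\ni u,\ |H|\ge2}w_{(H,v)}\ \le\ -\ln\big(1-\kappa P_{(u,v)}\big)\ \le\ \kappa\,w_{(u,v)}. \tag{4}$$

We use only the inequality between the two ends of (4). It passes to residual networks, because crowd totals can only decrease and personal rates can only increase.

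### 4.1 Blockmodels

Let $n_g=|C_g|$, and let $w^{(\ell)}_{gf}$ be the rate of $P^{(\ell)}_{gf}$. Suppose that $j$ members of $C_g$ are active and one more becomes active. The exposure of each node of $C_f$ then grows by

$$\delta_g(j)_f=\sum_{\ell\ge1}\binom{j}{\ell-1}w^{(\ell)}_{gf}.$$

The vector $\delta_g(j)$ is coordinatewise nondecreasing and convex in $j$, so later members are more influential. The next lemma says that they become scarce at least as fast as they become influential.

**Lemma 4.1.** *Coordinatewise, $\delta_g(n_g-1)\le(1+\kappa)\delta_g(0)$, and for $0\le j\le n_g-2$,*

$$(n_g-j-1)\,\delta_g(j+1)\le(n_g-j)\,\delta_g(j).$$

*Proof.* Inequality (4) reads $\sum_{\ell\ge2}\binom{n_g-1}{\ell-1}w^{(\ell)}_{gf}\le\kappa w^{(1)}_{gf}$, which is the first statement. Vandermonde's identity gives $(n_g-j-1)\binom{j}{\ell-2}\le\binom{n_g-1}{\ell-1}$. Therefore

$$(n_g-j-1)\big(\delta_g(j+1)-\delta_g(j)\big)_f=(n_g-j-1)\sum_{\ell\ge2}\binom{j}{\ell-2}w^{(\ell)}_{gf}\le\kappa w^{(1)}_{gf}\le\delta_g(j)_f.\qquad\square$$

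For a vector of counts $N$ and a vector $h\ge0$, consider the following process. In each $C_g$, exactly $N_g$ members are already active. Each inactive node of $C_f$ has a fresh exponential threshold and initial exposure $h_f$. Each further activation adds the appropriate vector $\delta_g(j)$ to the exposures.

Let $X(N,h)$ be the final vector of counts, and let $\Gamma(N,h)$ be the expected number of further activations. Then $\Gamma(N,0)=0$. For fixed thresholds, $X(N,h)$ is nondecreasing in $h$.

By memorylessness, the initial exposure acts like seeding each inactive node of $C_f$ independently with probability $1-e^{-h_f}$. So $\Gamma$ is smooth in $h$. Writing $\partial_f$ for $\partial/\partial h_f$ and $\mathbf e_f$ for a unit vector, we get

$$\partial_f\Gamma(N,h)=(n_f-N_f)\Big[1+\Gamma\big(N+\mathbf e_f,\ h+\delta_f(N_f)\big)-\Gamma(N,h)\Big]. \tag{5}$$

The right side is read as zero when $N_f=n_f$. Memorylessness also gives $\Gamma(N,h+h')=\Gamma(N,h)+\mathbb E\,\Gamma(X(N,h),h')$. With $\mu_f(N)=\partial_f\Gamma(N,0)\ge0$, it follows that

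$$\partial_f\Gamma(N,h)=\mathbb E\,\mu_f\big(X(N,h)\big). \tag{6}$$

**Lemma 4.2.** *For every $N$, the following hold.*

*(a) $\Gamma(N+\mathbf e_g,h)\le\Gamma(N,h)$ for all $h\ge0$ and all $g$ with $N_g<n_g$.*

*(b) $\mu_f(N+\mathbf e_g)\le\mu_f(N)$ for all $f$ and all such $g$.*

*(c) $\Gamma(N,\cdot)$ is nondecreasing, subadditive, and concave along nonnegative directions.*

*Proof.* We use downward induction on $\sum_gN_g$. Everything is trivial when all nodes are active.

Fix $N$ and $g$. Put $j=N_g$, $r=n_g-j\ge1$, $N'=N+\mathbf e_g$ and

$$Z(h)=\Gamma(N,h)-\Gamma(N',h).$$

We claim that, for every $f$,

$$\partial_fZ(h)\ge-(n_f-N_f)Z(h). \tag{7}$$

For $f\ne g$, subtract the two instances of (5) and apply (a) at $N+\mathbf e_f$. If $N_f=n_f$, both sides of (7) vanish.

For $f=g$ and $r\ge2$, we have

$$\begin{aligned}\partial_g\Gamma(N',h)&=(r-1)\big[1+\Gamma(N'+\mathbf e_g,\ h+\delta_g(j+1))-\Gamma(N',h)\big]\\&\le(r-1)\big[1+\Gamma\big(N',\ h+\tfrac r{r-1}\delta_g(j)\big)-\Gamma(N',h)\big]\\&\le r\big[1+\Gamma(N',\ h+\delta_g(j))-\Gamma(N',h)\big].\end{aligned}$$

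The first inequality uses (a) at $N'$, Lemma 4.1 and monotonicity. The second uses concavity at $N'$. The resulting bound also holds for $r=1$, when the left side is zero. Subtracting it from (5) at $N$ gives (7).

By (7), along any ray we have $\frac{d}{dy}Z(yh)\ge-\beta Z(yh)$, where $\beta=\sum_fh_f(n_f-N_f)$. So $e^{\beta y}Z(yh)$ is nondecreasing. Since $Z(0)=0$, this proves (a). Taking $h=0$ in (7) proves (b).

Now $\mu_f$ is nonincreasing on all count vectors that are at least $N$. By (6), the gradient of $\Gamma(N,\cdot)$ is nonnegative and coordinatewise nonincreasing in $h$. Integrating the gradient gives (c). □

Thus the spread has diminishing returns in the exposure of communities, although it need not have them in individual seeds.

**Theorem 4.1.** *On a blockmodel with crowd ratio $\kappa\le1$, the function $\sigma$ has submodularity ratio at least $2/(2+\kappa)$.*

*Proof.* Condition on $\mathrm{cl}(S)=A$, and let $N$ be the vector of counts of $A$. Put $o_g=|(O\setminus A)\cap C_g|$. Sums below range over the $g$ with $o_g>0$.

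Adding one node of $C_g\setminus A$ gains $1+\Gamma(N+\mathbf e_g,\delta_g(N_g))$ in expectation. Adding all of $O$ gains

$$\sum_go_g+\Gamma\Big(N+o,\ \sum_g\sum_{i=0}^{o_g-1}\delta_g(N_g+i)\Big). \tag{8}$$

Since $\delta_g$ is nondecreasing, the average of the $o_g$ vectors in the inner sum is at most the average of $\delta_g(N_g),\ldots,\delta_g(n_g-1)$. By convexity and Lemma 4.1, the latter is at most

$$\tfrac12\big(\delta_g(N_g)+\delta_g(n_g-1)\big)\le(1+\kappa/2)\,\delta_g(N_g).$$

Apply Lemma 4.2(c) at $N+o$, and then Lemma 4.2(a). This bounds (8) by

$$(1+\kappa/2)\sum_go_g\big[1+\Gamma(N+\mathbf e_g,\delta_g(N_g))\big].$$

Averaging over $A$ gives (3). □

### 4.2 Independent Crowds

Here the members of a crowd are not interchangeable, and we need a different argument. We first bound the total synergy between pairs of seeds.

**Lemma 4.3.** *Suppose that $G$ has independent crowds and satisfies (4) with $\kappa\le1$. For every node $t$ and every $O\subseteq V$,*

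$$\sum_{i,j\in O,\ i\ne j}\big(p_t(\{i,j\})-p_t(\{i\})-p_t(\{j\})\big)\le\kappa\sum_{i\in O}p_t(\{i\}), \tag{9}$$

*where the left sum is over ordered pairs.*

*Proof.* We abbreviate positive semidefinite to PSD. By the Schur product theorem, entrywise products and entrywise exponentials of PSD kernels are PSD.

*Step 1: ordering the crowds.* Let $z_1,\ldots,z_m$ be the distinct tails of crowd edges, and let $U_s$ be the union of the crowds with tail $z_s$. Call a personal edge *free* unless it has the form $(u,z_s)$ with $u\in U_s$. Inequality (9) is linear in $p_t$, so we may condition on the outcomes of all free edges. The sets $\mathrm{Reach}(u)$ still refer to the original support graph. Let $\bar S$ be the closure of $S$ under live free edges, and put $B_s=\overline{\{z_s\}}$.

The node $z_s$ cannot reach $U_s$. If it reached a member of one of its crowds, then another member would reach two members of that crowd. Since every node of $U_s$ reaches $z_s$, the relation "$z_r$ reaches a node of $U_s$" between indices has no cycle. Number the tails so that this relation implies $r<s$.

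The cascade can now be run in $m$ steps, starting from $\bar S$. Step $s$ adds $B_s$ to the current set $A$ if some live nonfree edge into $z_s$ has its head set in $A$. Let $q_s(A)$ be the probability that this does not happen. Neither step $s$ nor a later step adds a node of $U_s$, so the result is $\mathrm{cl}(S)$.

Let $W_s(A)$ be the probability that $t$ is inactive at the end, given the set $A$ before step $s$. It is nonincreasing in $A$, and

$$W_{m+1}(A)=\mathbf 1[t\notin A],\qquad W_s(A)=q_s(A)W_{s+1}(A)+(1-q_s(A))W_{s+1}(A\cup B_s).$$

*Step 2: one step on a union.* Call a set *simple* if it is contained in some $\mathrm{Reach}(u)$. A simple set contains at most one member of each crowd.

Fix $s$. Define two matrices indexed by $U_s$. The matrix $D$ is diagonal, with entries $w_{(u,z_s)}$. The matrix $J$ has zero diagonal and off-diagonal entries $w_{(\{u,u'\},z_s)}$. By (4), the symmetric matrix $\kappa D-J$ is diagonally dominant, and hence PSD. Therefore

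$$K=D-J=(1-\kappa)D+(\kappa D-J) \tag{10}$$

is PSD as well.

Let $A,A'$ be simple, and let $a,a'$ be the indicator vectors of $A\cap U_s$ and $A'\cap U_s$. A crowd inside $A\cup A'$ has exactly two members, one in $A$ and one in $A'$. It follows that

$$q_s(A\cup A')=q_s(A)q_s(A')\exp(a^{\top}Ka').$$

We can therefore write

$$q_s(A\cup A')-q_s(A)q_s(A')=(a^{\top}Ka')\,R_s(A,A'),$$

where

$$R_s(A,A')=q_s(A)q_s(A')\int_0^1\exp(y\,a^{\top}Ka')\,dy.$$

The kernel $R_s$ is nonnegative and PSD on simple sets.

If both $A$ and $A'$ meet $U_s$, define

$$\Delta_s(A,A')=W_{s+1}(A\cup A')-W_{s+1}(A\cup A'\cup B_s)\ge0.$$

Otherwise put $\Delta_s(A,A')=0$, and note that $a^{\top}Ka'=0$ in that case. Let $\hat A$ and $\hat A'$ be the results of applying step $s$ to $A$ and to $A'$ with independent randomness. The recursion for $W_s$ gives

$$W_s(A\cup A')=\mathbb E\,W_{s+1}(\hat A\cup\hat A')+(a^{\top}Ka')\,R_s(A,A')\,\Delta_s(A,A'). \tag{11}$$

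*Step 3: positivity.* We show by downward induction that the kernels $W_s(A\cup A')$ and $\Delta_s(A,A')$ are PSD on simple sets. The kernel $W_{m+1}(A\cup A')=\mathbf 1[t\notin A]\,\mathbf 1[t\notin A']$ is PSD.

Suppose that $W_{s+1}(A\cup A')=\langle\xi(A),\xi(A')\rangle$ for some vectors $\xi(A)$ indexed by the simple sets. If $A\subseteq\mathrm{Reach}(u)$ meets $U_s$, then $B_s\subseteq\mathrm{Reach}(u)$, so $A\cup B_s$ is simple. For two such sets, expanding the inner product gives

$$\Delta_s(A,A')=\big\langle\xi(A)-\xi(A\cup B_s),\ \xi(A')-\xi(A'\cup B_s)\big\rangle.$$

Hence $\Delta_s$ is PSD, and so is the last term of (11).

If $A$ does not meet $U_s$, then $\hat A=A$. So $\hat A$ is always simple, and the first term on the right of (11) equals $\langle\mathbb E\,\xi(\hat A),\mathbb E\,\xi(\hat A')\rangle$. This term is PSD too, which completes the induction.

*Step 4: summation.* Write $p_i=p_t(\{i\})$ and $p_{ij}=p_t(\{i,j\})$. Run two independent cascades, one from $i$ and one from $j$, where $i=j$ is allowed. Let $A$ and $A'$ denote their states before step $s$. Taking expectations in (11) and summing over $s$ gives

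$$c_{ij}:=(1-p_{ij})-(1-p_i)(1-p_j)=\sum_s\mathbb E\big[(a^{\top}Ka')\,R_s(A,A')\,\Delta_s(A,A')\big],$$

where $a$, $a'$ and $K$ depend on $s$.

Let $c'_{ij}$ and $c''_{ij}$ be the same sum with $K$ replaced by $D$ and by $\kappa D-J$, respectively. By (10), $c=(1-\kappa)c'+c''$. These matrices have three properties.

- Every $c'_{ij}$ is nonnegative, because all factors are nonnegative.
- The matrix $c''$ is PSD, because it is a sum of PSD kernels averaged over independent arguments.
- We have $c'_{ii}=c_{ii}$, because $a^{\top}Ja'=0$ when both sets lie in $\mathrm{Reach}(i)$.

Hence $\sum_{i,j\in O}c_{ij}\ge(1-\kappa)\sum_{i\in O}c_{ii}$. Equivalently,

$$-\sum_{i\ne j}c_{ij}\le\kappa\sum_ic_{ii}.$$

Finally, $p_{ij}-p_i-p_j=-c_{ij}-p_ip_j\le-c_{ij}$ and $c_{ii}=p_i(1-p_i)\le p_i$. This proves (9). □

A bound for pairs is enough, because it holds again after any set of seeds has been used.

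**Theorem 4.2.** *If $G$ has independent crowds and crowd ratio $\kappa\le1$, then every $p_t$, and hence $\sigma$, has submodularity ratio at least $\max\{1-\kappa,\ 1/(1+\ln k)\}$.*

*Proof.* Write $\nabla_i(X)=p_t(X+i)-p_t(X)$. Residual networks of $G$ have independent crowds and satisfy (4). Condition on $\mathrm{cl}(X)=A$ and apply Lemma 4.3 in $G/A$. Nodes of $A$ contribute zero to both sides, and all terms vanish if $t\in A$. Averaging over $A$ gives, for all sets $X$ and $O'$,

$$\sum_{i,j\in O',\ i\ne j}\big(\nabla_j(X+i)-\nabla_j(X)\big)\le\kappa\sum_{i\in O'}\nabla_i(X). \tag{12}$$

Let $o=|O|$, and add the nodes of $O$ to $S$ in a uniformly random order. Let $d_r$ be the expected gain of the $(r+1)$-st node. Put $b_r=(o-r)d_r$ for $r<o$, and $b_o=0$. Then

$$\sum_{r<o}d_r=p_t(S\cup O)-p_t(S),\qquad b_0=\sum_{i\in O}\nabla_i(S).$$

For $r\le o-2$, let $X$ consist of $S$ and the first $r$ nodes, and let $O'$ consist of the remaining nodes. Taking expectations in (12) gives $(o-r-1)(d_{r+1}-d_r)\le\kappa d_r$. This is the same as

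$$b_{r+1}\le b_r-(1-\kappa)d_r.$$

The last inequality also holds for $r=o-1$. Summing it gives $(1-\kappa)\sum_rd_r\le b_0$. It also shows that $b_r\le b_0$, so

$$\sum_rd_r\le b_0\sum_{r<o}\frac1{o-r}\le(1+\ln k)\,b_0.\qquad\square$$

### 4.3 Cascades with a Deadline

Let $\sigma_T(S)$ be the expected number of nodes active after $T$ rounds. Say that $G$ has *unique $T$-paths* if its support graph has at most one simple directed path of length at most $T$ from any node to any other. An example is an undirected network of girth greater than $2T$, where any sets of neighbors of a node may act on it as crowds.

**Corollary 4.1.** *If $G$ has unique $T$-paths and crowd ratio $\kappa\le1$, then $\sigma_T$ has submodularity ratio at least $\max\{1-\kappa,\ 1/(1+\ln k)\}$.*

*Proof.* Fix $t$. The simple paths of length at most $T$ that end at $t$ form a tree rooted at $t$. Let $G_t$ keep the edges $(H,v)$ for which every member of $H$ is a child of $v$. Then $G_t$ has independent crowds and crowd ratio at most $\kappa$.

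If $t$ becomes active in $G_t$, it does so within $T$ rounds, and hence also in $G$. Conversely, suppose that $t$ is active in $G$ after $T$ rounds. Trace the activating edges backward from $t$. Activation times strictly decrease along each traced path, so the path is simple and has length at most $T$. All traced edges therefore belong to $G_t$.

So the probability that $t$ is active after $T$ rounds equals $p_t$ computed in $G_t$. Apply Theorem 4.2 and sum over $t$. □

## 5 Greedy Strategy

We use the greedy strategy of [1], with $\sigma$ estimated by simulation.

**Algorithm 1.** Greedy Strategy

**Input:** A directed hypergraph $G$, a budget $k$, and $0<\epsilon,\delta<1$.
**Output:** A seed set $S$.

1. Set $S=\emptyset$.
2. Repeat $k$ times:
   - For each $v\in V$, estimate $\sigma(S+v)$ from $\lceil2n^2k^2\epsilon^{-2}\ln(2nk/\delta)\rceil$ independent simulations.
   - Add to $S$ a node with the largest estimate.
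3. Return $S$.

**Theorem 5.1.** *Let $G$ have crowd ratio $\kappa\le1$, and let $S^*$ be an optimal seed set. Algorithm 1 runs in time polynomial in the size of $G$, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, its output satisfies*

$$\sigma(S)\ge(1-e^{-\gamma}-\epsilon)\,\sigma(S^*)$$

*in each of the following cases.*

1) *$G$ is a blockmodel as in Definition 2.2, and $\gamma=2/(2+\kappa)$.*
2) *$G$ has independent crowds, and $\gamma=\max\{1-\kappa,\ 1/(1+\ln k)\}$.*
3) *$G$ has unique $T$-paths, $\sigma$ is replaced by $\sigma_T$ throughout, and $\gamma$ is as in case 2.*

*Proof.* This is the argument of [12] with sampling error. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates have additive error at most $\epsilon/(2k)$.

Let $S_r$ be the set after $r$ iterations. Inequality (3) holds by Theorem 4.1, Theorem 4.2 or Corollary 4.1. Taking $O=S^*$ shows that some node has gain at least $\frac{\gamma}{k}(\sigma(S^*)-\sigma(S_r))$. Hence

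$$\sigma(S^*)-\sigma(S_{r+1})\le\Big(1-\frac\gamma k\Big)\big(\sigma(S^*)-\sigma(S_r)\big)+\frac\epsilon k.$$

Iterating $k$ times and using $\sigma(S^*)\ge1$ completes the proof. □

In case 1 the ratio is at least $0.486-\epsilon$ for all $\kappa\le1$. In all three cases it tends to $1-1/e-\epsilon$ as $\kappa\to0$, which is the best possible ratio for maximum coverage [13].

In each case the condition $\kappa\le1$ cannot be relaxed, under the complexity assumptions of Theorems 3.1 and 3.2. For case 3, with $T$ part of the input, note that the networks of Theorem 3.2 have unique paths and their cascades end within $O(\log n)$ rounds.

## 6 Conclusion

We determined how much crowd influence an approximation algorithm can tolerate in blockmodels with crowds inside communities, and in hypergraphs with independent crowds. In both classes the threshold is reached when a user's influence through crowds equals its personal influence. For small probabilities, this is far beyond the point where submodularity fails. Up to the threshold, the greedy strategy has a constant or logarithmic ratio. Above it, the problem is polynomially inapproximable.

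The hardness results apply to general hypergraphs, but we have not extended the positive results to crowds whose members share only some of their influencers. By the proof of Theorem 4.2, it would suffice to prove the pair inequality (9) for every hypergraph that satisfies (4). We also do not know whether the logarithmic factor for independent crowds at $\kappa=1$ is necessary.
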